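\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathsf{W}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Len}{\mathrm{Len}}

\begin{document}

\title{Complexity of Strong Opacity of Discrete Event Systems under Fixed Sensor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng, Liu, Shu and Lin verify strong opacity under sensor attacks in exponential time, both when the user knows the attack ($W$-$CA$-opacity) and when the user does not ($N$-$CA$-opacity). They ask whether polynomial algorithms exist. We study this question for each fixed attack that replaces every event by a word from a nonempty regular language depending only on that event. An event is secure if it is always observed unchanged, and the attack is transparent if every string has an observation that no other string has. With at least two secure events, verifying strong $W$-$CA$-opacity takes linear time for transparent attacks and is PSPACE-complete for all others. With one secure event, it is polynomial for transparent attacks and for one explicit family of unary attacks, and coNP-hard otherwise. The dichotomy extends to transition-dependent attacks drawn from a fixed finite family of finite languages. Without a secure event the dichotomy fails unless P${}={}$NP, because every nontrivial problem in coNP is polynomially equivalent to verification under some fixed attack. Transparency is undecidable, even for finite attack languages and two secure events. For strong $N$-$CA$-opacity, every fixed attack of the event-dependent form gives a problem that is polynomial, coNP-complete or PSPACE-complete, according to an explicit criterion.

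{\bf Keywords:} Discrete event systems, opacity, sensor attacks, computational complexity, regular substitutions
\end{abstract}

\section{Introduction}

A discrete event system (DES) is opaque when an outside user cannot tell its secret behavior from its other behavior. The secret may be a language \cite{lin2011} or a set of states \cite{saboori2007}, and the standard formulations can be translated into each other \cite{wu2013}. A recent survey is \cite{yin2026}.

When observations travel over a network, an attacker may alter them. In the ALTER model \cite{zheng2024}, the event on an attacked transition is replaced by any word of a prescribed attack language. Zheng, Liu, Shu and Lin \cite{source} define opacity in this model for a user who knows the attack ($W$-$CA$-opacity) and for a user who does not ($N$-$CA$-opacity). They verify the weak versions in polynomial time. For the strong versions they build observers of exponential size, and they leave the existence of polynomial algorithms open.

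Known results rule out one polynomial algorithm for all systems and attacks, unless P${}={}$PSPACE. Classical opacity is PSPACE-complete \cite{cassez2012}. Balun and Masopust \cite{balun2019} show this for deterministic automata with two observable events and one unobservable event, and they obtain coNP-completeness for a single observable event. Their reduction for deterministic automata gets its nondeterminism from the unobservable event. It does not determine what a given attack contributes. For example, it says nothing about a fully observable deterministic system under attack.

In this paper, we fix the attack and let only the system vary. The attack language depends only on the event, except in Corollary~\ref{cor:menu}. We prove the following.
\begin{enumerate}
\item If at least one event is secure, we determine exactly which attacks allow polynomial verification of strong $W$-$CA$-opacity, assuming P${}\neq{}$NP. With two secure events, the problem is either the test $J\subseteq K$ on the two given languages or PSPACE-complete (Theorem~\ref{thm:W}). The attack languages may be infinite, may erase events, and may forge the secure events.
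\item For strong $N$-$CA$-opacity, we obtain a trichotomy that needs no secure event (Theorem~\ref{thm:N}).
\item The criterion in the first result is undecidable, even for finite attack languages (Theorem~\ref{thm:undec}).
\item Without a secure event, strong $W$-$CA$-opacity realizes every nontrivial polynomial-time degree in coNP (Theorem~\ref{thm:all}). Hence the hypothesis of the first result cannot be dropped unless P${}={}$NP.
\end{enumerate}

As in \cite{balun2019}, we obtain PSPACE-hardness from Kozen's theorem \cite{kozen1977}. The new step is to extract the required branching from an arbitrary attack that is not transparent. For the last two results, we record the state of an automaton by the position of a cut inside a separator. This device comes from work on the equivalence of finite substitutions, due to Lisovik and simplified by Halava and Harju \cite{halava1999}. Theorem~\ref{thm:all} is in the spirit of the results of Feder and Vardi \cite{feder1998} on fragments of logic that have no dichotomy.

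Section~\ref{s2} recalls the model, and Section~\ref{s3} states the verification problems. Sections~\ref{s4} and~\ref{s5} classify the two settings. Section~\ref{s6} proves the two limits on the classification, and Section~\ref{s7} concludes.

\section{Background}\label{s2}

\subsection{Opacity under Sensor Attacks}

A DES is a deterministic finite automaton (DFA)
$$
G=(Q,\Sigma,\delta,q_0,Q_J,Q_K).
$$
It marks a language $J$ by the states $Q_J$ and a language $K$ by the states $Q_K$. Any two DFAs for $J$ and $K$ yield such a $G$ by a product construction. The events are partitioned into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$, and $P:\Sigma^*\to\Sigma_o^*$ erases the latter.

In the ALTER model, a map $\pi$ assigns a regular language over $\Sigma_o$ to every transition whose event lies in a set $\Sigma_o^a\subseteq\Sigma_o$ of attackable events. The set $\Phi^a(u)$ of observations of a string $u$ is obtained by replacing each attacked transition of $u$ by a word of its language and erasing unobservable events.

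\begin{definition}[\cite{source}]
$J$ is strongly $W$-$CA$-opaque with respect to $K$ if $\Phi^a(J)\subseteq\Phi^a(K)$. It is strongly $N$-$CA$-opaque with respect to $K$ if $\Phi^a(J)\subseteq P(K)$.
\end{definition}

Substituting automata for the attacked transitions gives nondeterministic finite automata (NFAs) of polynomial size for $\Phi^a(J)$ and $\Phi^a(K)$ \cite{source}.

\subsection{Known Complexity Results}

All reductions are polynomial-time many-one reductions. We use the following facts.
\begin{itemize}
\item[(F1)] Inclusion of NFA languages is in PSPACE, and in coNP over one letter \cite{sm1973}. In particular, both strong opacities can be verified in polynomial space.
\item[(F2)] Given DFAs for $L_1,\dots,L_k\subseteq\{0,1\}^*$, deciding whether $\bigcup_iL_i=\{0,1\}^*$ is PSPACE-complete \cite{kozen1977}.
\item[(F3)] Given unary DFAs for $L_1,\dots,L_k\subseteq\mathbb N$, deciding whether $\bigcup_iL_i=\mathbb N$ is coNP-complete \cite{sm1973}. Here $\mathbb N=\{0,1,\dots\}$.
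\item[(F4)] Deciding whether a formula in disjunctive normal form is a tautology is coNP-complete \cite{cook1971}.
\end{itemize}

\section{Opacity under a Fixed Sensor Attack}\label{s3}

\begin{definition}
A \emph{uniform attack} $\varphi$ consists of alphabets $\Sigma_o\subseteq\Sigma$ and a nonempty regular language $A_\sigma\subseteq\Sigma_o^*$ for each $\sigma\in\Sigma$, with $A_\sigma=\{\varepsilon\}$ for $\sigma\in\Sigma_{uo}$. An event $\sigma$ is \emph{secure} if $A_\sigma=\{\sigma\}$. We write
$$
\varphi(\sigma_1\cdots\sigma_n)=A_{\sigma_1}\cdots A_{\sigma_n},\qquad \varphi(L)=\bigcup_{u\in L}\varphi(u).
$$
\end{definition}

This is the ALTER model with $\pi(q,\sigma,q')=A_\sigma$, and then $\Phi^a=\varphi$. Every observable event outside $\Sigma_o^a$ is secure. A secure event may still occur in the attack languages of other events.

A \emph{parse} of a word $z$ is a factorization $z=z_1\cdots z_n$ together with events such that $z_i\in A_{\sigma_i}$. We call the $z_i$ its \emph{pieces} and $\sigma_1\cdots\sigma_n$ its \emph{source}.

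For a fixed $\varphi$, we consider two problems whose only input is $G$:
\begin{align*}
\W(\varphi):&\quad\text{is }\varphi(J)\subseteq\varphi(K)\,?\\
\N(\varphi):&\quad\text{is }\varphi(J)\subseteq P(K)\,?
\end{align*}
Two kinds of attack will turn out to be easy.

\begin{definition}
A string $w$ is \emph{hidden} if $\varphi(w)\subseteq\varphi(\Sigma^*\setminus\{w\})$. The attack is \emph{transparent} if no string is hidden.
\end{definition}

\begin{definition}
The attack is \emph{flooding} if there is a secure event $a$ such that, for every $\sigma\neq a$, we have $A_\sigma\subseteq a^*$, and for every $a^j\in A_\sigma$ there is $p\geq1$ with $a^j(a^p)^*\subseteq A_\sigma$.
\end{definition}

A flooding attack has exactly one secure event.

\begin{example}
Let $\Sigma=\Sigma_o=\{a,b,c,d\}$ with $a,b$ secure, $A_c=\{ca,d\}$ and $A_d=\{cb,d\}$. The observation $d$ is ambiguous. Still, the attack is transparent: each string has an observation without $d$, and $\{a,b,ca,cb\}$ is a prefix code.

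For $\Sigma=\Sigma_o=\{a,c\}$ with $a$ secure, the choice $A_c=a^+$ is flooding, and the choice $A_c=\{a\}\cup(aa)^*$ is not.
\end{example}

\section{Verification of Strong $W$-$CA$-Opacity}\label{s4}

\subsection{Polynomial Algorithms}

\begin{proposition}\label{prop:transp}
If $\varphi$ is transparent, then $\varphi(J)\subseteq\varphi(K)$ if and only if $J\subseteq K$. Hence $\W(\varphi)$ can be solved in linear time.
\end{proposition}

\begin{IEEEproof}
Suppose $\varphi(J)\subseteq\varphi(K)$. A string in $J\setminus K$ would be hidden, so $J\subseteq K$. The converse is clear. Finally, $J\subseteq K$ holds if and only if no state of $Q_J\setminus Q_K$ is reachable.
\end{IEEEproof}

\begin{proposition}\label{prop:flood}
If $\varphi$ is flooding, then $\W(\varphi)$ can be solved in polynomial time.
\end{proposition}

\begin{IEEEproof}
Identify $a^j$ with $j$. Choose constants $T$ and $p\geq 1$ such that every $A_\sigma$ has period $p$ from $T$ on. Let $\sigma\neq a$ and $j\in A_\sigma$. Since $\varphi$ is flooding, $j+ip\in A_\sigma$ for infinitely many $i$, and therefore for all $i\geq T$.

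For $L\in\{J,K\}$, write
$$
\varphi(L)=(L\cap a^*)\cup\varphi(L\setminus a^*).
$$
Each string of $L\setminus a^*$ contains an event other than $a$. So if $j$ lies in the second set, then so does $j+ip$ for all $i\geq T$. The second set has an NFA with $O(|Q|)$ states, so its least element in any residue class modulo $p$ that it meets is $O(|Q|)$. Thus it has period $p$ beyond $O(|Q|)$.

Since $G$ is deterministic, $J\cap a^*$ and $K\cap a^*$ have a common period $p'\leq|Q|$ beyond $|Q|$. Hence $\varphi(J)$ and $\varphi(K)$ both have period $pp'$ beyond $O(|Q|)$. It suffices to compare them on the first $O(|Q|)$ integers.
\end{IEEEproof}

\subsection{Hardness for the Remaining Attacks}

We now turn one hidden string into many disjoint explanations of the same observation. A hidden string may be covered by infinitely many strings, among them its own prefixes and extensions. The first lemma removes the prefixes and extensions.

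\begin{lemma}\label{lem:fork}
Suppose $|\Sigma|\geq2$ and $\varphi$ is not transparent. There is a nonempty string $w$ such that $\varphi(w)\subseteq\varphi(C)$, where $C$ is the set of strings that are neither prefixes nor extensions of $w$.
\end{lemma}

\begin{IEEEproof}
If $\varepsilon\in A_\sigma$ for some $\sigma$, take an event $\tau\neq\sigma$ and $w=\tau$. Then $\sigma\tau\in C$ and $\varphi(\tau)\subseteq\varphi(\sigma\tau)$.

Otherwise, take a hidden string $w_0$ and distinct events $\sigma,\tau$. Put $y=\tau^{|w_0|+1}\sigma$ and $w=w_0y$. The string $y$ occurs in $w$ only as a suffix.

We prove $z\in\varphi(C)$ for $z\in\varphi(w)$ by induction on $|z|$. Since $w_0$ is hidden, $z\in\varphi(uy)$ for some $u\neq w_0$. By the choice of $y$, the string $uy$ is not a prefix of $w$. If $uy\in C$, we are done. Otherwise $uy=wv$ with $v\neq\varepsilon$, so $z=z'z''$ with $z'\in\varphi(w)$ and $z''\in\varphi(v)$. No event can be erased, so $|z'|<|z|$. By induction, $z\in\varphi(Cv)$, and $Cv\subseteq C$.
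\end{IEEEproof}

\begin{lemma}\label{lem:branch}
Let $\varphi$ and $w$ be as in Lemma~\ref{lem:fork}, and fix a nonempty string $m$. Suppose we are given DFAs for $R$ and for $R_1,\dots,R_k\subseteq R$, where $m$ occurs in $mr$ only as a prefix for every $r\in R$. We can construct in polynomial time a DES with $J=w^kmR$ and
\begin{equation}\label{eq:sandwich}
\bigcup_{i=1}^k\varphi(w^k)\varphi(mR_i)\subseteq\varphi(K)\subseteq\bigcup_{i=1}^k\Sigma_o^*\varphi(mR_i).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $K=\bigcup_{i}w^{i-1}CmR_i$. The second inclusion is immediate. The first follows from
$$
\varphi(w^k)\subseteq\varphi(w^{i-1}Cw^{k-i})\subseteq\varphi(w^{i-1}C).
$$

A DFA for $K$ follows $w^k$ until the input departs from it. If this happens inside the $i$th copy of $w$, it tests whether the rest of the input lies in $\Sigma^*mR_i$. By the assumption on $m$, this holds if and only if $m$ occurs and the part after its last occurrence lies in $R_i$. So it suffices to remember the last $|m|$ events and restart the DFA for $R_i$ after each occurrence of $m$. The resulting DFA has polynomial size.
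\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:W}
Let $\varphi$ be a uniform attack with at least one secure event.
\begin{enumerate}
\item If $\varphi$ is transparent or flooding, then $\W(\varphi)$ is in P.
\item If $\varphi$ is neither transparent nor flooding, then $\W(\varphi)$ is coNP-hard.
\item If $\varphi$ has at least two secure events and is not transparent, then $\W(\varphi)$ is PSPACE-complete.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part 1 is Propositions~\ref{prop:transp} and~\ref{prop:flood}. In the other parts $|\Sigma|\geq2$, because an attack whose only event is secure is transparent. Fix $w$ as in Lemma~\ref{lem:fork} and a word $t_0\in\varphi(w)$.

\emph{Part 3.} Let $a,b$ be secure, and take an instance of (F2). Define a morphism by $h(0)=aa$ and $h(1)=ab$. Apply Lemma~\ref{lem:branch} with $m=bb$, $R=h(\{0,1\}^*)$ and $R_i=h(L_i)$.

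If the $L_i$ cover $\{0,1\}^*$, then \eqref{eq:sandwich} gives $\varphi(J)\subseteq\varphi(K)$. Otherwise take $x\notin\bigcup_iL_i$, and let $z=t_0^k\,bb\,h(x)\in\varphi(J)$. If $z\in\varphi(K)$, then by \eqref{eq:sandwich} it ends in $bb\,h(x')$ for some $x'\in\bigcup_iL_i$. Both $h(x)$ and $h(x')$ are then the part of $z$ after its last factor $bb$. This gives $x=x'$, a contradiction. Membership in PSPACE is (F1).

\emph{Part 2.} Let $a$ be secure. We consider two cases.

\noindent\emph{Case 1:} Some word $z_0\in A_\sigma$ contains a letter other than $a$. Then $\sigma\neq a$. Take an instance of (F4) with $k$ terms and $\nu$ variables. Put $\ell=|z_0|$ and $n=k|t_0|+2\ell$, and define
$$
h(0)=a^n\sigma a^{n+\ell}\sigma,\qquad h(1)=a^{n+\ell}\sigma a^n\sigma.
$$
Apply Lemma~\ref{lem:branch} with $m=\sigma\sigma$ and $R=h(\{0,1\}^\nu)$, where $R_i$ encodes the assignments satisfying the $i$th term. These languages have DFAs of polynomial size. If the formula is a tautology, then \eqref{eq:sandwich} gives opacity.

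Otherwise let $x$ falsify the formula, and write $h(x)=a^{n_1}\sigma\cdots a^{n_{2\nu}}\sigma$. Consider
$$
z=t_0^k\,z_0z_0\,a^{n_1}z_0\cdots a^{n_{2\nu}}z_0\in\varphi(J).
$$
The maximal run of $a$'s containing the $j$th displayed block has length less than $n_j+\ell\leq2n$. All other maximal runs have length less than $n$.

Suppose $z\in\varphi(K)$. By \eqref{eq:sandwich}, there is a satisfying assignment $x'$ whose blocks $a^{n'_1},\dots,a^{n'_{2\nu}}$ occur in $z$ disjointly and in order. Each lies in one of the $2\nu$ long runs, and no run holds two of them. Hence $n'_j<n_j+\ell$ for every $j$. Both numbers lie in $\{n,n+\ell\}$, so $n'_j\leq n_j$. The two sequences have the same sum, so they are equal. Thus $x'=x$, a contradiction.

\noindent\emph{Case 2:} Every $A_\sigma$ is contained in $a^*$. Identify $a^j$ with $j$. Since $\varphi$ is not flooding, there are $\sigma\neq a$ and $j\in A_\sigma$ such that no infinite progression starting at $j$ lies in $A_\sigma$. The residue class of $j$ modulo an eventual period of $A_\sigma$ therefore meets $A_\sigma$ in a finite set. Let $p$ be a multiple of that period exceeding every element of this finite set. Then $j$ is the only element of $A_\sigma$ congruent to $j$ modulo $p$.

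Given an instance of (F3), put
\begin{align*}
J&=\{a^{k+j+px}:x\in\mathbb N\},\\
K&=\bigcup_{i=1}^k\{a^i\sigma a^{k-i+px}:x\in L_i\}.
\end{align*}
Both have DFAs of polynomial size. The set $\varphi(K)$ consists of the numbers $k+j'+px'$ with $j'\in A_\sigma$ and $x'\in\bigcup_iL_i$. Such a number equals $k+j+px$ if and only if $j'=j$ and $x'=x$. Hence $\varphi(J)\subseteq\varphi(K)$ if and only if $\bigcup_iL_i=\mathbb N$.
\end{IEEEproof}

\begin{remark}
In Case 2 the problem is coNP-complete, by (F1). So one secure event does not suffice in part 3, unless coNP${}={}$PSPACE.
\end{remark}

\begin{example}
Consider replacement and deletion attacks, that is, $A_\sigma\subseteq\Sigma_o\cup\{\varepsilon\}$ for all $\sigma$. If $\varphi$ is transparent, then no $A_\sigma$ contains $\varepsilon$, and each $A_\sigma$ contains a letter that lies in no other attack language. Counting letters shows that $\Sigma=\Sigma_o$ and that $\varphi$ is a permutation of $\Sigma$. Thus, with two secure events, every replacement and deletion attack other than such a permutation gives a PSPACE-complete problem. In particular, the attack in \cite[Example~1]{source}, which may report $c$ as $f$, gives a PSPACE-complete problem even if all events are made observable.
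\end{example}

\subsection{Transition-Dependent Attacks}

Fix the alphabets, and fix for each attackable event a nonempty finite family of nonempty regular languages. We call these data a \emph{menu}. The input is now $G$ together with a map $\pi$ that gives each attackable transition a language from the family of its event. The problem is at least as hard as $\W(\varphi)$ for every uniform attack $\varphi$ chosen from the menu. For finite languages we again have a dichotomy.

\begin{corollary}\label{cor:menu}
Fix a menu of finite languages in which some observable event is not attackable. Either strong $W$-$CA$-opacity is equivalent to $J\subseteq K$ on all inputs, or its verification is coNP-hard. In the second case it is PSPACE-complete if two observable events are not attackable.
\end{corollary}

\begin{IEEEproof}
The condition $J\subseteq K$ always implies opacity. Suppose some opaque input has a string $w_0\in J\setminus K$. As $\Phi^a(w_0)$ is finite, it is contained in $\Phi^a(F)$ for a finite set $F\subseteq K$.

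Let $a$ be observable and not attackable. There is an event $\sigma\neq a$, since otherwise $\Phi^a$ is the identity. Put $y=a^M\sigma$, where $M$ exceeds the length of every string in $F\cup\{w_0\}$. The strings $uy$ with $u\in F\cup\{w_0\}$ form a prefix code. Label its prefix tree as follows. Edges along $F\cup\{w_0\}$ inherit their languages from $\pi$. The final $\sigma$-edges all receive the same permitted language. The remaining edges carry the event $a$. In this tree, every observation of $w=w_0y$ is an observation of $C=Fy$.

In Lemma~\ref{lem:branch}, now take
$$
K=\bigcup_iw^{i-1}Cw^{k-i}mR_i.
$$
Read each factor $w$ or $C$ through a copy of the labeled tree, and label the final parts $mR$ and $mR_i$ by a uniform attack $\varphi$ from the menu. The prefix code makes this a deterministic system of polynomial size. It satisfies \eqref{eq:sandwich}, with $\varphi(w^k)$ replaced by the set of observations of the path $w^k$.

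The reductions of part 3 and of Case 1 of Theorem~\ref{thm:W} use only \eqref{eq:sandwich}. Case 1 applies for a suitable $\varphi$ unless all languages of the menu lie in $a^*$. If they all do, then $\varphi$ is not flooding because its languages are finite, and Case 2 applies.
\end{IEEEproof}

\section{Verification of Strong $N$-$CA$-Opacity}\label{s5}

In this setting the attack acts on only one side of the inclusion, and no secure event is needed.

\begin{theorem}\label{thm:N}
Let $\varphi$ be a uniform attack and $O=\bigcup_{\sigma\in\Sigma}A_\sigma$.
\begin{enumerate}
\item If $\Sigma_{uo}=\emptyset$ or $O\subseteq\{\varepsilon\}$, then $\N(\varphi)$ is in P.
\item Otherwise, if $O\subseteq v^*$ for some word $v$, then $\N(\varphi)$ is coNP-complete.
\item In all other cases, $\N(\varphi)$ is PSPACE-complete.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $\Sigma_{uo}=\emptyset$, then $P(K)=K$ is given by a DFA, and inclusion is a reachability test in a product. If $O\subseteq\{\varepsilon\}$, we only need to test whether $J=\emptyset$ or $\varepsilon\in P(K)$.

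In part 2, reading $v$ as one letter gives unary NFAs for $\{j:v^j\in\varphi(J)\}$ and $\{j:v^j\in P(K)\}$. So (F1) gives both upper bounds.

For the lower bounds, let $\tau\in\Sigma_{uo}$ and $J=\Sigma^*$, so that $\varphi(J)=O^*$. Given DFAs for $M_0,\dots,M_k\subseteq\Sigma_o^*$, the language $K=\bigcup_i\tau^iM_i$ has a DFA of polynomial size, and $P(K)=\bigcup_iM_i$.

In part 2, choose a nonempty $x\in O$. For an instance of (F3), let $M_0=\Sigma_o^*\setminus x^*$ and $M_i=\{x^j:j\in L_i\}$.

In part 3, there are $x,y\in O$ with $xy\neq yx$, because pairwise commuting words are powers of one word \cite{lothaire}. Define a block code by $h(0)=xy$ and $h(1)=yx$. For an instance of (F2), let $M_0=\Sigma_o^*\setminus h(\{0,1\}^*)$ and $M_i=h(L_i)$.

In both cases, $O^*\subseteq P(K)$ if and only if the union of the $L_i$ is universal.
\end{IEEEproof}

\begin{remark}
The test for $\Sigma_{uo}=\emptyset$ is polynomial even when an arbitrary ALTER model is part of the input. More generally, the standard inclusion test determinizes only $P(K)$. If the attacked automaton has $n$ states, this test explores at most $n2^{|Q|}$ pairs, whereas the bound in \cite{source} is $2^n(2^{|Q|}+1)$.
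\end{remark}

\section{Limits of the Classification}\label{s6}

Both constructions in this section use the following encoding. Consider an automaton over an alphabet $X$ with states in $\{1,\dots,r-1\}$, and let $0$ be a new letter. For states $p,q$ and a nonempty word $x=x_1\cdots x_l$, put
$$
[p,x,q]=0^{r-p}x_10^rx_2\cdots0^rx_l0^q.
$$
Then $[p,x,q][q,x',q']=[p,xx',q']$. Conversely, suppose a product of such words has exactly $r$ zeros between any two consecutive letters of $X$. Then the last state of each factor equals the first state of the next.

\subsection{Undecidability of Transparency}

\begin{theorem}\label{thm:undec}
It is undecidable whether a given uniform attack with finite attack languages, two secure events and no unobservable event is transparent. Consequently, if P${}\neq{}$PSPACE, it is undecidable whether $\W(\varphi)$ is in P for such an attack.
\end{theorem}

\begin{IEEEproof}
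It is undecidable whether a deterministic two-counter machine, started with zero counters, halts \cite{minsky}. Write its configurations as $\ell\alpha^i\beta^j$, where $\ell$ is a letter naming the instruction. Call a word \emph{sound} if it arises from the concatenation of the first $m\geq1$ configurations of the run by inserting at most one letter $\diamond$ after each letter.

If the machine halts, there are finitely many sound words. If it does not halt, there is a sound word of every positive length. Indeed, let $\lambda_m$ be the total length of the first $m$ configurations. Then $\lambda_1=1$ and $\lambda_{m+1}\leq2\lambda_m+1$, and all lengths from $\lambda_m$ to $2\lambda_m$ occur.

\emph{The automaton.} We build an NFA with transition weights in $\{-1,0,1\}$ as the union of three branches.
\begin{itemize}
\item The first accepts every nonempty word with weight $0$.
\item The second accepts with weight $1$ every nonempty word that has a wrong format, a wrong first configuration, or a wrong succession of instructions, taking zero tests and halting into account. These conditions are regular.
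\item The third selects two consecutive configurations and a counter. Its weight is the new value minus the old value minus the prescribed change.
\end{itemize}
Every nonempty word has an accepting path of weight $0$. It has an accepting path of nonzero weight if and only if it is not sound.

Replace each transition with letter $\gamma$ and weight $v$ by a path of $2+v$ transitions, labeled by nonempty words whose concatenation is $\gamma\gamma\gamma$. Add a branch that accepts $\#^n$ for odd $n$, using one transition per letter, where $\#$ is new. Call the resulting automaton $\mathcal A$ and its alphabet $X$. We may assume it has one initial state $p_0$ and one final state $p_f$.

Let $\Len(x)$ be the set of numbers of transitions on accepting paths for $x$. If $x$ is obtained by tripling the letters of $y$, then $\Len(x)$ contains $2|y|$ and has no element above $3|y|$. It is a singleton exactly when $y$ is sound. Therefore:
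\begin{itemize}
\item[(i)] If the machine does not halt, then for each $n\geq1$ there is a word $x_n$ with $\Len(x_n)=\{n\}$.
\item[(ii)] If it halts, then for every sufficiently large even $n$, the condition $n\in\Len(x)$ implies $|\Len(x)|\geq2$.
\end{itemize}

\emph{The attack.} Let $\Sigma=\Sigma_o=X\cup\{0,a,b,c,e\}$, where $a,b,c,e$ are new and $a,b$ are secure. Put $A_\gamma=\{c\gamma\}$ for $\gamma\in X\cup\{0\}$, and
$$
A_c=\{[p,x,q]:(p,x,q)\text{ is a transition of }\mathcal A\}.
$$
Let $A_e$ consist of $e$ and the following \emph{mismatches}, in which all bracketed words belong to $A_c$:
\begin{align*}
&[p,x,q][p',x',q']&&\text{with }q\neq p',\\
&a[p,x,q]&&\text{with }p\neq p_0,\\
&[p,x,q]a&&\text{with }q\neq p_f.
\end{align*}

Suppose the machine halts, and choose $n$ as in (ii). Take any observation of $ac^na$, with its parse. If two consecutive pieces form a mismatch, the observation has another source, which contains $e$. Otherwise it equals $a[p_0,x,p_f]a$ with $n\in\Len(x)$. It then has a source $ac^{n'}a$ with $n'\neq n$. Thus $ac^na$ is hidden.

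Suppose the machine does not halt, and let $u$ be any string. Form $z\in\varphi(u)$ by replacing each maximal block $c^n$ by $[p_0,x_n,p_f]$, each $\gamma\in X\cup\{0\}$ by $c\gamma$, and each of $a,b,e$ by itself. In any parse of $z$, each $b$ and each $e$ is a piece, and each $c$ starts a piece $c\gamma$.

Between these pieces lie segments made of letters $a$ and words $[p_0,x_n,p_f]$, with no two of the latter adjacent. No segment contains a mismatch, since a mismatch has a wrong number of zeros between two consecutive nonzero letters. So each $a$ in a segment is a piece, and each $[p_0,x_n,p_f]$ is cut into words of $A_c$. These words describe an accepting path for $x_n$, so there are exactly $n$ of them. Hence $u$ is the only source of $z$.

The attack is therefore transparent if and only if the machine does not halt. The last assertion follows from Theorem~\ref{thm:W}.
\end{IEEEproof}

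\subsection{Attacks without Secure Events}

Write $\dn L$ for the set of subsequences of words of $L$, and call $L$ \emph{downward closed} if $L=\dn L$. An NFA for $L$ gives an NFA for $\dn L$ with the same states.

Suppose a downward closed language has an NFA with $\nu$ states. Then membership of $\sigma_1^{i_1}\cdots\sigma_l^{i_l}$ is unchanged when an exponent above $\nu$ is lowered to $\nu$. Indeed, a path reading $\sigma_j^\nu$ contains a cycle that can be repeated. Consequently, two such languages can be compared on a fixed set $\sigma_1^*\cdots\sigma_l^*$ in polynomial time. We call this \emph{capping}.

A \emph{printer} is an NFA over an alphabet $X$ in which each transition reads one letter and prints at most one letter of a disjoint alphabet $\Delta=\{\eta_1,\dots,\eta_l\}$. Let $\rho(x)$ be the set of words printed along accepting paths for $x$. We require that some word is accepted and that
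$$
\rho(x)\subseteq\eta_1^*\cdots\eta_l^*\setminus\{\varepsilon\}\quad\text{for all }x.
$$
A \emph{witness} for downward closed sets $D_J,D_K\subseteq\Delta^*$ is a word $x$ with $\rho(x)\cap D_J\neq\emptyset$ and $\rho(x)\cap D_K=\emptyset$.

\begin{lemma}\label{lem:printer}
For every printer there is a uniform attack $\varphi$ without secure events that has the following properties.
\begin{enumerate}
\item Given $G$, in polynomial time we can either decide $\W(\varphi)$ or construct NFAs for downward closed sets $D_J,D_K$ that have a witness if and only if opacity fails.
\item Given nonempty finite lists $S_J,S_K\subseteq\Delta^*$, in polynomial time we can construct a DES for which opacity fails if and only if $\dn S_J,\dn S_K$ have a witness.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We may assume that the printer has one initial state $p_0$ and one final state $p_f$, and that every state lies on an accepting path. With new letters, let
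\begin{align*}
\Sigma=\Sigma_o&=X\cup\Delta\cup\{0,\vdash,\dashv,s,d\},\\
U&=\{{\vdash}[p_0,x,p_f]{\dashv}:\rho(x)\neq\emptyset\},\\
B&=s^*\eta_1^*\cdots\eta_l^*s^*.
\end{align*}
Let $Z$ be the set of words that are not factors of any word in $U\cup B$. Put $H_s=\{\vdash,\dashv\}$. For $\eta\in\Delta$, let $H_\eta$ consist of the words $[p,x,q]$ such that some path from $p$ to $q$ reads $x$ and prints exactly $\eta$. Define
\begin{align*}
A_\sigma&=\{\varepsilon,\sigma\}\cup H_\sigma\cup Z\quad(\sigma\in\Delta\cup\{s\}),\\
A_d&=\Sigma^*\setminus U,
\end{align*}
and $A_\sigma=\{\varepsilon\}$ for all other events. These languages are regular, and each contains $\varepsilon$. Hence $z\in\varphi(L)$ if and only if $z$ has a parse into nonempty pieces with source in $\dn L$. Below, all parses have nonempty pieces. We assume $J,K\neq\emptyset$, as the other inputs are trivial.

\noindent\emph{Case 1:} $d\notin\dn K$. If $d\in\dn J$, then the word $0$ lies in $\varphi(J)\setminus\varphi(K)$. If $d\notin\dn J$, we claim that opacity is equivalent to $B\cap\dn J\subseteq\dn K$, which can be tested by capping.

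The condition is necessary, because the only source without $d$ of a word $u\in B$ is $u$ itself. Conversely, assume the condition, and let a nonempty word $z$ have a source $u\in\dn J$.
\begin{itemize}
\item If $z\in Z$, let $\sigma$ be the first event of $u$. Then $\sigma\in B\cap\dn J\subseteq\dn K$ and $z\in A_\sigma$.
\item If $z$ is a factor of a word in $B$, then $u=z\in B$.
\item If $z$ is a factor of a word in $U$, then all pieces belong to the sets $H_\sigma$. Apart from a possible first piece $\vdash$ and last piece $\dashv$, they describe one path of the printer. This path extends to an accepting path, so $u\in B$.
\end{itemize}
In the last two cases $u\in\dn K$. Thus $z\in\varphi(K)$ in all cases.

\noindent\emph{Case 2:} $d\in\dn K$. Every word outside $U$ lies in $\varphi(K)$. Consider $z={\vdash}[p_0,x,p_f]{\dashv}\in U$. Its sources without $d$ are exactly the strings $sus$ with $u\in\rho(x)$.

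A source containing $d$ has length at least two, and its first and last events lie in $\{s,d\}$. So it has a subsequence in $E=\{sd,ds,dd\}$. Conversely, every string in $E$ is a source of $z$, since no proper factor of $z$ lies in $U$.

If $\dn K$ meets $E$, opacity therefore holds. Otherwise put
$$
D_K=\{u\in\Delta^*:sus\in\dn K\}.
$$
Define $D_J$ in the same way from $J$, except that $D_J=\Delta^*$ if $\dn J$ meets $E$. Then $z\in\varphi(J)\setminus\varphi(K)$ if and only if $x$ is a witness. This proves part 1.

For part 2, take $J=sS_Js$ and $K=\{d\}\cup sS_Ks$. Case 2 applies, with $D_J=\dn S_J$ and $D_K=\dn S_K$.
\end{IEEEproof}

\begin{theorem}\label{thm:all}
Let $L\subseteq\{0,1\}^*$ be in coNP, with $L\neq\emptyset$ and $L\neq\{0,1\}^*$. There is a uniform attack $\varphi$ without secure events such that $\W(\varphi)$ and $L$ reduce to each other in polynomial time.
\end{theorem}

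\begin{IEEEproof}
Pad the complement of $L$ polynomially to an equivalent binary language $L'$ that is accepted in polynomial time by a nondeterministic one-tape machine that never leaves its input cells. We consider inputs of length $n\geq2$ and flag the two end cells.

Let the machine simulate one step per full sweep of the tape, with a clock on a separate track. We may then assume that all computations on inputs of length $n$ take the same polynomial number $T(n)\geq2$ of steps, and that acceptance occurs only at the last step. We may also assume that the head visits each cell in some configuration other than the first and the last.

A configuration is a word of length $n$ in which the scanned cell also carries the state. A \emph{step row} is a two-track word whose top track is a configuration and whose bottom track is a successor of it. Step rows form a regular language.

\emph{The printer.} The output letters, in order, are
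$$
g,\ f,\ h,\ c_1,\ b_0,\ b_1,\ c_2,\ c_3,\ c_4.
$$
Let $B_0$ be the set of nonempty words in $f^*h^*c_1^*b_0^*b_1^*c_2^*c_3^*c_4^*$. For cell $i$ of a row of length $n_1$, cell $i'$ of the next row of length $n_2$, and a bit $\beta$, write
\begin{align*}
I(i,\beta)&=c_1^{i-1}b_\beta c_2^{n_1-i},\\
V(i,i')&=c_1^ic_2^{n_1-i}c_3^{i'}c_4^{n_2-i'}.
\end{align*}
For each $u\in B_0$, the printer accepts a copy $x$ of $u$, with $\rho(x)=\{u\}$. It also accepts four kinds of \emph{arrays}. The copies and the four kinds use disjoint input alphabets.

An array $x$ is a sequence of at least two nonempty rows, each with its last letter flagged. Its outputs include $g^{|x|}$, the word $f^t$ where $t$ is the number of rows, and $h^j$ for every row length $j$. The four kinds, with all their further outputs, are as follows.
\begin{itemize}
\item[(a)] The rows are followed by at least one padding letter, which counts toward $|x|$. There are no further outputs.
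\item[(b)] One cell $i$ of the first row is marked. The outputs are $I(i,0)$ and $I(i,1)$.
\item[(c)] One cell $i$ of the first row and one cell $i'$ of the second are marked. The outputs are $V(i,i')$, $h^{i+n_2-i'}$ and $h^{n_1-i+i'}$.
\item[(d)] All rows are step rows. The first top track is the initial configuration on some input $y$, and the last bottom track is accepting. The outputs are $I(i,y_i)$ for each cell $i$ of the first row, and $V(i,i')$ whenever the bottom symbol of cell $i$ of a row differs from the top symbol of cell $i'$ of the next row.
\end{itemize}
Each output is produced by guessing the rows and cells concerned and printing at most one letter per letter read. So this defines a printer. Let $\varphi$ be the attack given by Lemma~\ref{lem:printer}.

\emph{From the witness problem to $L'$.} Given NFAs for $D_J$ and $D_K$, we perform five steps. All tests except the final membership in $L'$ take polynomial time, by capping.

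\emph{Step 1.} If $B_0$ meets $D_J\setminus D_K$, there is a witness. Otherwise every witness is an array $x$ with $g^{|x|}\in D_J\setminus D_K$.

\emph{Step 2.} Find the least $n\geq1$ and the least $t\geq2$ with $h^n,f^t\notin D_K$. If either does not exist, there is no witness. Otherwise $n$ and $t$ are polynomially bounded, and every witness has at least $t$ rows, each of length at least $n$.

\emph{Step 3.} If $g^M\in D_J\setminus D_K$ for some $M>nt$, then an array of kind (a) with $t$ rows of length $n$ and $M$ letters is a witness. Otherwise every witness has exactly $t$ rows of length $n$ and no padding. In that case there is no witness unless $g^{nt}\in D_J\setminus D_K$, which we now assume. From here on, $I$ and $V$ refer to rows of length $n$.

\emph{Step 4.} If both $I(i,0)$ and $I(i,1)$ lie outside $D_K$ for some $i$, there is a witness of kind (b). If $V(i,i)\notin D_K$ for some $i$, there is a witness of kind (c). Otherwise there is no witness of either kind. To see this for kind (c) with $i\neq i'$, note that one of its two further $h$-outputs has length between $1$ and $n-1$, and so lies in $D_K$.

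\emph{Step 5.} Only kind (d) remains. Every $V(i,i)$ lies in $D_K$, so in a witness each bottom track equals the next top track. A witness is thus an accepting computation with $t$ steps on an input $y\in\{0,1\}^n$ satisfying $I(i,y_i)\notin D_K$ for all $i$. By Step 4, at most one $y$ satisfies this condition.

In a configuration, the symbol of the scanned cell differs from those of all other cells. Each cell is scanned in an intermediate configuration. Hence the $V$-outputs of any accepting computation are exactly the words $V(i,i')$ with $i\neq i'$.

So a witness exists if and only if all of the following hold: $n\geq2$, the word $y$ exists, $t=T(n)$, no $V(i,i')$ with $i\neq i'$ lies in $D_K$, and $y\in L'$. We test the first four conditions and, if they hold, output $y$. Inputs decided earlier are mapped to fixed yes or no instances.

\emph{From $L'$ to the witness problem.} Given $y$ of length $n\geq2$, let $t=T(n)$ and
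\begin{align*}
S_J&=\{g^{nt}\},\\
S_K&=\{h^{n-1},f^{t-1}\}\cup\{I(i,1-y_i),V(i,i):1\leq i\leq n\}.
\end{align*}
Run the five steps on $\dn S_J$ and $\dn S_K$. They find these values of $n$ and $t$ and reach Step 5. By comparing letters and lengths, an $I$-word or a $V$-word for rows of length $n$ lies in $\dn S_K$ only if it lies in $S_K$. So Step 5 finds $y$, and a witness exists if and only if $y\in L'$.

By Lemma~\ref{lem:printer}, the complement of $\W(\varphi)$ is equivalent to $L'$. Hence $\W(\varphi)$ is equivalent to $L$.
\end{IEEEproof}

\begin{corollary}
If P${}\neq{}$NP, there is a uniform attack without secure events for which $\W(\varphi)$ is neither in P nor coNP-hard.
\end{corollary}

\begin{IEEEproof}
By Ladner's theorem \cite{ladner1975}, if P${}\neq{}$NP, some language in NP is neither in P nor NP-hard. Apply Theorem~\ref{thm:all} to its complement.
\end{IEEEproof}

\section{Conclusion}\label{s7}

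We have studied which fixed sensor attacks allow polynomial verification of strong opacity.
(1) For uniform attacks with a secure event, strong $W$-$CA$-opacity is polynomial for transparent and flooding attacks. It is coNP-hard for all others, and PSPACE-complete if two events are secure.
(2) For all uniform attacks, strong $N$-$CA$-opacity is polynomial, coNP-complete or PSPACE-complete.
(3) Transparency is undecidable.
(4) Without a secure event, every nontrivial polynomial-time degree in coNP occurs.

Two questions remain open. With exactly one secure event, we have not determined the exact complexity of every coNP-hard case. For transition-dependent attacks, our dichotomy covers menus of finite languages, and a classification of menus containing infinite languages is still missing.

\end{document}
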